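# Automata Chains: Prime Decomposition with Two-Bit Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

The Krohn–Rhodes theorem builds every finite automaton from prime components, but it places no limit on the information flowing between them. We show that two bits per step suffice. Every acceptor is captured by a *chain* of prime automata, in which each component reads only the external letter and two bits from its predecessor. The chain needs no group that does not divide the acceptor, so chains of flip-flops recognise exactly the star-free languages. In our chains the two bits alone determine each transition, and among such chains two bits are optimal. We also show that every cascade of flip-flops can be turned into a two-bit chain of polynomial length, provided the input is followed by polynomially many padding letters. Thus one architecture and one finite set of components retain the expressivity of flip-flop cascades and, up to a polynomial and padding, their succinctness.

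## 1 Introduction

Cascades describe an automaton as a system of small parts. Ronca, Knorozova, and De Giacomo (2023) proposed them as hypothesis classes on the strength of two facts. First, cascades of prime automata recognise all regular languages, and cascades of flip-flops recognise all star-free languages. Second, the sample complexity of cascades is nearly linear in the number of components, when components have few dependencies and are drawn from fixed classes. These facts concern different cascades. In a Krohn–Rhodes decomposition, a component may depend on everything before it.

We ask *how much information the components of a prime decomposition must exchange*. Bounding the number of dependencies alone is easy, since output functions can serve as Boolean gates. That leaves unbounded the number of signals that cross from the first $i$ components to the others. One might expect this number to define an infinite hierarchy, since intermediate results must be kept for later use.

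We show that the hierarchy collapses: *two bits suffice for every acceptor, whatever its number of states and input letters*. The output is produced without delay, and no new groups are introduced. The second requirement causes most of the difficulty. A natural plan is to spread a state over many time steps, but flip-flops cannot implement the clock that would tell them where to write it.

We then show that narrowing a flip-flop cascade to two bits has polynomial cost if the answer may come after some padding. The following example accompanies the results.

**Example 1.** A robot faces $n$ levers and a door. At each step it pushes a lever up, pushes a lever down, or waits. Lever $i$ moves only if levers $1,\dots,i-1$ satisfy a given Boolean condition. The door is open when the levers satisfy a further condition. We wish to recognise the action sequences that leave the door open. The obvious cascade has one flip-flop per lever, and its last component receives $n-1$ bits from the others.

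Proofs not given in the main text are in the appendix.

## 2 Preliminaries

**Strings.** Alphabets are finite, and languages consist of non-empty strings. A string has *period* $\pi\ge1$ if any two of its letters at distance $\pi$ are equal.

**Automata.** An automaton in state $q$ reading $\sigma$ outputs $\theta(q,\sigma)$ and moves to $\delta(q,\phi(\sigma))$. Here $\theta$ is the *output function*, $\phi$ is the *input function*, and $\phi(\sigma)$ is the *internal letter*. An *acceptor* has outputs in $\{0,1\}$ and recognises the strings whose last output is $1$. An automaton *captures* another if they have the same outputs on all strings.

The *semigroup* of an automaton consists of the state transformations induced by non-empty strings. A semigroup *divides* another if it is a homomorphic image of a subsemigroup of the other. An automaton is *group-free* if no non-trivial group divides its semigroup.

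**Prime Automata.** A *flip-flop* has states $0,1$ and internal letters set, reset, and read. They act as the constant $1$, the constant $0$, and the identity. The automaton of a finite simple group $G$ has $G$ as its states and internal letters, and acts by multiplication. For $G=\mathbb Z_r$ it is the *$r$-counter*. Flip-flops and automata of simple groups are *prime*.

**Cascades.** In a cascade $A_1\ltimes\dots\ltimes A_d$, each component reads the external letter and the current outputs of the earlier components. The last component gives the overall output. The *degree of dependency* is the largest number of these inputs used by one component, with the external letter counting as one. A cascade is *simple* if every component but the last outputs its state.

### 2.1 Existing Results

We use both halves of the Krohn–Rhodes theorem (Krohn and Rhodes 1965; Ginzburg 1968).

**Theorem 1 (Krohn and Rhodes).**

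*(i) Every acceptor $A$ is captured by a simple cascade whose components are flip-flops and automata of simple groups dividing the semigroup of $A$.*

*(ii) Let $P$ be a simple group or the semigroup $\{\mathrm{set},\mathrm{reset},\mathrm{read}\}$. If $P$ divides the semigroup of a cascade, then it divides the semigroup of a component.*

We also use two other classical results. Group-free acceptors recognise exactly the star-free languages (Schützenberger 1965). Every finite simple group is generated by two elements (Steinberg 1962; Aschbacher and Guralnick 1984).

## 3 Automata Chains

**Definition 1.** A *chain of width $c$* is a cascade in which each component reads only the external letter and the output of its immediate predecessor, and every component but the last has outputs in $\{0,1\}^c$. Its *length* is its number of components. It is *blind* if its input functions ignore the external letter.

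In a blind chain, the transition of a component is determined by the bits it receives, and the external letter enters only through output functions. Every chain has degree of dependency at most two.

## 4 Expressivity of Automata Chains

### 4.1 Expressivity Results

Our main result strengthens the decomposition of Theorem 1 by an absolute bound on communication.

**Theorem 2.** *Every acceptor $A$ is captured by a blind chain of width two whose components are flip-flops and automata of simple groups dividing the semigroup of $A$.*

Cascades of flip-flops are group-free, so we obtain exact characterisations.

**Corollary 1.** *Chains of prime automata of width two recognise exactly the regular languages. Chains of flip-flops of width two recognise exactly the star-free languages.*

The proof devotes one bit to occasional *records* of the state of a Krohn–Rhodes cascade, each spread over many steps. When no counter is available, irregularities of the input determine where the records go. No record is needed along a periodic stretch, since flip-flops stabilise there. The other bit serves as both workspace and accumulator. This is possible because the operations on it are reversible.

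**Example 2.** The door of Example 1 is recognised by a flip-flop chain of width two, for every $n$ and all conditions. During a long wait, the positions of the levers are not transmitted. They are held inside the components and written out again when the robot resumes acting.

There is also a version in which components observe states instead of computed outputs.

**Corollary 2.** *Let $A$ be a minimal group-free acceptor over $k$ letters. There is a simple cascade of group-free components, each with at most $8k+2$ states, whose joint state determines the state of $A$. Its first component reads the input, and every other component reads only the state of its predecessor.*

### 4.2 Limits

The width in Theorem 2 is optimal for blind chains, even if all simple groups are allowed.

**Theorem 3.** *No blind chain of prime automata of width one recognises the star-free language $\{a,b,c\}^*ac^*$.*

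Output functions are essential as well. Simple flip-flop cascades admit no absolute bound even on the degree of dependency.

**Proposition 1.** *Over $k\ge2$ letters there is a finite language for which every simple cascade of flip-flops has degree of dependency at least $k$.*

Our use of a theorem on generators of simple groups is no accident. Apply Theorem 2 to the acceptor that tests whether a product in a simple group $G$ is the identity. By Theorem 1(ii), some component has semigroup $G$, and that component uses at most four internal letters. Thus Theorem 2 itself implies that every finite simple group is generated by four elements.

## 5 Size and Sample Complexity of Automata Chains

The chains built for Theorem 2 can be exponentially longer than the underlying cascade. Padding removes this cost.

The *size* of a cascade of $d$ flip-flops over $\Sigma$ is $|\Sigma|+d$ plus the number of gates in a smallest fan-in-two circuit for one step. This circuit computes the internal letters and the overall output from the states and the one-hot encoding of the external letter. With bounded degree of dependency and bounded output alphabets, the size is $O(d\,|\Sigma|)$.

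**Theorem 4.** *Let $C$ be an acceptor cascade of flip-flops over $\Sigma$, of size $z$, and let $\#\notin\Sigma$. There are a blind flip-flop chain $C'$ of width two and length $z^{O(1)}$, and a number $T=z^{O(1)}$, such that*
$$C'(w\#^T)=C(w)\qquad\text{for all }w\in\Sigma^+.$$

Neither the chain nor the padding depends on the length of $w$.

### 5.1 Implications of the Results

Let $\mathcal L_d$ be the class of blind flip-flop acceptor chains of width two and length at most $d$, over $k$ letters. A component has at most $3^4$ input functions, two initial states, and $4^{8k}$ output functions. Hence $\log|\mathcal L_d|=O(kd)$. The standard bound for finite classes (Shalev-Shwartz and Ben-David 2014) gives the following.

**Corollary 3.** *For fixed accuracy and confidence, $\mathcal L_d$ has sample complexity $O(kd)$. The classes $\mathcal L_d$ together recognise exactly the star-free languages.*

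A learner therefore need not choose a dependency graph, and need not enlarge the components as the target grows. It only has to increase $d$. By Theorem 4, after padding the examples, a value of $d$ polynomial in the size of the target cascade suffices. We do not claim that this improves on the sample complexity of a class tailored to the target.

**Example 3.** Suppose the conditions in Example 1 have circuits of size polynomial in $n$. Then the padded task is solved by a member of $\mathcal L_d$ with $d$ polynomial in $n$, although its minimal automaton may have $2^n$ states.

## 6 Related Work

The cascade formalism with input functions, output functions, and degree of dependency is due to Ronca, Knorozova, and De Giacomo (2023). The closest recent work is the $\Sigma$-chain product of Borelli et al. (2026), proposed as a succinct alternative to the cascade product, whose component alphabets grow exponentially. We claim no novelty for arranging components in a chain. Our contribution is an absolute bound on the width with prime components and no new groups, for which we know of no precedent.

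Products with boundedly many dependencies are treated by Dömösi and Nehaniv (2005). Babin (1989) showed that automaton functions of two variables are complete under superposition. Ésik and Virágh (1986), following Dömösi, studied complete classes with few input letters and simulation by blocks. These restrictions concern individual components, and do not limit the number of signals crossing the cascade. Recent simulations of temporal logic by state space models also pass the values of many subformulas between layers (Alsmann, Noori, and Lange 2026).

Several ideas in the proofs have earlier sources. Thomas (1982) spread a state over a block to define regular languages with one set quantifier. Proposition 3 is a one-sided form of the marker lemma of Krieger (1982), proved by the ruling-set method of Awerbuch et al. (1989). Adding a value to a register of unknown content follows Ben-Or and Cleve (1992) and catalytic computation (Buhrman et al. 2014).

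## 7 Conclusion

Prime decompositions need only two bits of communication per step, and for blind chains this is optimal. We leave open whether one bit suffices when input functions may use the external letter, and whether Theorem 4 holds without padding.

## Appendix A: Proofs

### A.1 Basic Propositions

It suffices to consider infinite inputs $\sigma_1\sigma_2\cdots$, since no output depends on later letters. We write $\sigma(p,t]$ for $\sigma_{p+1}\cdots\sigma_t$.

The bits sent along a chain of width two form two *tracks*, $u=u_1u_2\cdots$ and $x=x_1x_2\cdots$. Both start as zero. We view each component as a *pass* that rewrites them. The following flip-flop passes are blind, and their initial state is $0$ unless stated otherwise.

- A flip-flop that always reads performs any pointwise operation on $(\sigma_t,u_t,x_t)$.
- A *delay* stores $x_t$ at every step, so its output may also depend on $x_{t-1}$.
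- A *latch* stores the bit on one track whenever the other track has a prescribed value.
- A flip-flop that starts in state $1$ and always resets detects position $1$.

**Proposition 2 (Filtering).** *Let $C_0,\dots,C_r$ be conditions on a letter and a bit. There are $r+1$ passes that preserve $u$ and replace $x_t$ by*
$$x_{t-r}\wedge\bigwedge_{i=0}^r C_i(\sigma_{t-r+i},u_{t-r+i})$$
*for $t>r$, and by $0$ for $t\le r$.*

*Proof.* Apply $x_t\leftarrow x_t\wedge C_0(\sigma_t,u_t)$. Then apply the delays $x_t\leftarrow x_{t-1}\wedge C_i(\sigma_t,u_t)$ for $i=1,\dots,r$. ∎

In particular, we can shift $x$. Starting from $x\equiv1$, we can also mark the ends of all occurrences of a fixed pattern.

Call a track *local* if, for some constant $W$, its bit at $t$ is a function of the last $W$ letters of $\sigma(0,t]$, or of the whole string when $t<W$. Every local track can be computed in $u$. Indeed, it is a finite disjunction of filters on the letters, each started from $x\equiv1$ or from the indicator of position $1$. We accumulate them by $u\leftarrow u\vee x$.

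**Proposition 3 (Markers).** *Let $K\ge2$ and $R=2K^3|\Sigma|$. A number of passes polynomial in $K$ and $|\Sigma|$ computes a local track whose ones, called markers, have these properties.*

1. *The first marker is $2K$, and markers are at least $K$ apart.*
2. *If $p$ is a marker, $t>p+R$, and no marker lies strictly between $p$ and $t$, then $\sigma(p,t-R]$ has a period less than $K$.*

*Proof.* Keep a set $S$ of positions in $u$, initially $\{t:t\ge2K\}$. Perform one round for each triple $(i,j,a)$ with $1\le i<K$, $0\le j<2K$, and $a\in\Sigma$. The round simultaneously removes all $t$ such that
$$t-i\in S,\qquad \sigma_{t-j}=a,\qquad \sigma_{t-i-j}\ne a.$$
Call the positions remaining at the end *survivors*. The markers are the survivors with no survivor among the preceding $K-1$ positions. Each operation is a filter followed by a pointwise pass. This gives locality and the bound on the number of passes. Property 1 is immediate.

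When $t$ is removed, its witness $t-i$ stays through that round, since $\sigma_{t-i-j}\ne a$. Each round therefore increases the distance from a position back to $S$ by less than $K$. So every position $y\ge2K$ has a survivor in $(y-R,y]$. Moreover, two survivors less than $K$ apart end equal windows of $2K$ letters, since otherwise the later one would have been removed.

For Property 2, let $p=t_0<\dots<t_m$ be the survivors in $[p,t-1]$. Then $t_m\ge t-R>p$. Consecutive ones are less than $K$ apart, so all of them end the same window of $2K$ letters. This window has period $\pi=t_1-t_0<K$. For $y\in(p,t_m]$, both $y$ and $y-\pi$ lie in the window of the first survivor at or after $y$. Hence $\sigma_y=\sigma_{y-\pi}$. ∎

For a cascade, let $\eta(w)$ be the transformation of joint states induced by $w$.

**Proposition 4 (Shortening).** *Consider a cascade of $d$ flip-flops, and let $L=R+(d+2)K$. Let $|w|\ge L$, and suppose that $w$ without its last $R$ letters has a period less than $K$. Let $\beta$ be the suffix of $w$ of length $L$. Let $j\ge0$ be least such that $w_{j+1}\cdots w_{j+K}$ is a prefix of $\beta$. Then $j<K$ and*
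$$\eta(w)=\eta(w_1\cdots w_j\,\beta).$$
*In particular, the first $2K$ and the last $L$ letters of $w$ determine $\eta(w)$.*

*Proof.* First, $\eta(v^{d+1})=\eta(v^d)$ for every string $v$. Indeed, once the joint state of the first $i-1$ components is fixed by $v$, every further copy of $v$ acts on component $i$ by the same idempotent map. One more copy therefore makes the joint state of the first $i$ components fixed by $v$.

Now let $\pi$ be the least period of the periodic part of $w$, and let $v$ be its prefix of length $\pi$. By minimality, $v$ is not a proper power, so its rotations are distinct. The first $K$ letters of $\beta$ lie in the periodic part. It follows that $j=(|w|-L)\bmod\pi$. Thus $w=v^r\,w_1\cdots w_j\,\beta$ for some $r\ge0$. Since $L-R\ge dK$, the string $w_1\cdots w_j\,\beta$ begins with $v^d$, which absorbs $v^r$. ∎

### A.2 Proof of Theorem 2 (Expressivity of Automata Chains)

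Take the cascade $D_1\ltimes\dots\ltimes D_d$ of Theorem 1(i). Let $Q_i$ be the state set of $D_i$, and let $q^i_t$ be its state after $t$ letters. Each $D_i$ has an identity internal letter. It also has internal letters $g^i_0,g^i_1$ that generate all the others: reset and set, or two generators of the group. Choose $\ell\ge1$ so that every internal letter of every $D_i$ is a product of at most $\ell$ generators, allowing the empty product.

List the pairs $(i,q)$ with $q\in Q_i$ in order of increasing $i$. Let $N$ be their number, and put $K=9+4\ell+4N$.

**Markers.** In the *flip-flop case*, where all $D_i$ are flip-flops, take the markers and the number $R$ of Proposition 3.

In the remaining *group case*, choose a prime $r$ dividing the order of one of the groups. Then $\mathbb Z_r$ divides the semigroup of $A$. A blind $r$-counter can count the ones of $u$ and keep every $r$-th. Starting from $u\equiv1$, several such passes put markers at the multiples of a power $R\ge K$ of $r$.

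In both cases markers are at least $K$ apart, and the first is at most $R$. Set
$$L=R+(d+2)K,\qquad H=L+K.$$

**Records and flags.** For $0\le h\le N$ we define a track $u^h$. The $K$ positions starting at each marker $p$ carry the *record*
$$000\;101\;(0001)^\ell\;001\;(000b_1)\cdots(000b_N).$$
If $j\le h$ and the $j$-th pair is $(i,q)$, then $b_j$ indicates whether $q^i_p=q$. If $j>h$, then $b_j=0$. We call $(0001)^\ell$ the *control strip*.

Let $p$ be the last marker at or before $t$. Position $t$ is a *flag* if $t=p+H$, or if $t>p+H$ and all letters of $\sigma(p,t]$ are equal. Flags carry $1$, and all remaining positions carry $0$. There are no flags in the group case.

Between consecutive markers, the flags form at most one run, and they all have the same letter. All other ones are isolated. Each of the factors $101$ and $1001$ occurs exactly once per record and nowhere else.

**Lemma 1.** *The track $u^0$ can be computed. For every $h$ and letter $a$, there are no $H+4$ consecutive positions with $(\sigma_t,u^h_t)=(a,0)$.*

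*Proof.* In the group case, $u^0$ is a disjunction of shifts of the marker track. Its runs of zeros have length at most $R+2$.

Consider the flip-flop case. Suppose $t\ge p+H$, where $p$ is the last marker at or before $t$. The last $H$ letters include $K$ letters of $\sigma(p,t-R]$, which has a period less than $K$. Hence all letters of $\sigma(p,t]$ are equal if and only if the last $H$ are. It follows that $u^0$ is local, and so can be computed.

In a run of $H+4$ symbols $(a,0)$, none of the first $H+1$ positions is a marker, since a marker is followed by a one three steps later. The last of these $H+1$ positions is then a flag, a contradiction. ∎

**Adding to an occupied track.** Fix $h$, let $u=u^h$, and write $\tau_t=(\sigma_t,u_t)$. A *signal* is a sequence of bits depending on the input. Addition is modulo two. For a symbol $c\in\Sigma\times\{0,1\}$ and a bit $b$, define the linear operators
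$$(P_cf)_t=[\tau_t=c]\,f_t,\qquad (Zf)_t=[u_t=0]\,f_{t-1},\qquad (J_bf)_t=[u_t=b]\,f_{t'}.$$
Here $t'$ is the last position before $t$ with $u_{t'}\ne b$. Values at missing positions are zero.

A signal $f$ is *addable* if, for each $c$, a fixed sequence of blind flip-flop passes maps $(u,x)$ to $(u,x+P_cf)$ for every input and *every* $x$. Summing over $c$, we can then add $f$ itself.

**Lemma 2.** *The constant $1$ and the indicator of position $1$ are addable. Addable signals are closed under sums and under $P_c$, $Z$, $J_0$, and $J_1$.*

*Proof.* Only the last three operators need an argument. Let $f$ be addable, and let $E$ be $P_cZ$ or $P_cJ_b$. The map $x\mapsto(1+E)x$ is one pass, namely a delay or a latch.

We have $(P_cJ_b)^2=0$, because $J_b$ reads only where $u\ne b$ and writes only where $u=b$. We have $(P_cZ)^{H+4}=0$ by Lemma 1. Let $e\ge H+4$ be a power of two. In characteristic two,
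$$(1+E)^e=1+E^e=1.$$
Now apply $1+E$ exactly $e-1$ times, add $f$, apply $1+E$ once more, and add $f$ again. The result is $x+(1+E)f+f=x+Ef$. ∎

**Views.** Cut $\tau_1\cdots\tau_t$ into labelled pieces, from right to left. When the uncut part ends at $y$, choose the next piece as follows.

- If $u_y=1$, take the maximal run of ones ending at $y$, with label $\tau_y$.
- If $u_y=0$ and the $H$ pieces just cut are all single positions with $u=0$, take the maximal run of zeros ending at $y$, with label $\diamond$.
- Otherwise take position $y$ alone, with label $\tau_y$.

If there are more than $3H$ pieces, the *view* at $t$ lists the labels of the rightmost $3H$. Otherwise it lists all the labels and is marked *complete*. There are finitely many views.

**Lemma 3.** *A signal whose value at $t$ is a function of the view at $t$ is addable.*

*Proof.* It suffices to treat the indicator of one view that occurs. Associate $P_{(a,0)}Z$ with the label $(a,0)$, associate $P_{(a,1)}J_1$ with $(a,1)$, and associate $J_0$ with $\diamond$. Each operator checks one piece and fetches the value just before that piece.

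For an incomplete view, apply the operators of its labels, from left to right, to the constant $1$. The result is the indicator of the view, because the choice between the second and third cutting rules depends only on labels already cut.

In a complete view, the leftmost piece is position $1$ alone, since the initial run of zeros has length at most $R+2<H$. Let $c$ be its label. Start from $P_c$ applied to the indicator of position $1$, and apply the operators of the remaining labels. In both cases Lemma 2 applies. ∎

**Lemma 4.** *Let $p$ be the last marker at or before $t-K$, or $p=0$ if there is none. The view at $t$ determines:*

1. *the record at $p$, or the fact that $p=0$;*
2. *the letter $\sigma_t$, and $\eta(\sigma(p,t-o])$ for every $0\le o\le\min(K,t)$;*
3. *for every $5\le o<K$, whether $t-o$ is a marker.*

*Proof.* Write one bit per piece. This shortens runs of ones to length one and long runs of zeros to length $H+1$. It neither creates nor destroys an occurrence of $101$.

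A run of zeros longer than $H$ must directly follow a flag, and its last $H$ positions are single pieces. Consequently the first $H$ positions from any marker, as far as they are at most $t$, are single pieces. This gives item 3.

If $p=0$, then $t<R+K\le H$ and the view lists all of $\tau_1\cdots\tau_t$. Suppose $p>0$. The interval $[p,t]$ is covered by the following, some of which may be absent:

- its first $H$ positions;
- one run of flags;
- one run of zeros, making at most $H+1$ pieces;
- at most $K$ positions of the next record.

These make at most $2H+K+2\le3H$ pieces, so the view covers $[p,t]$. The marker $p$ is the last one that is signalled by $101$ and followed by at least $K$ pieces. When $p=0$ there is no such marker. This gives item 1.

The view shows whether $t-p<H$, and in that case it lists $\sigma(p,t]$. This always holds in the group case, where $t-p<R+K$.

Suppose then that $t-p\ge H$. The view gives the first $2K$ letters of $\sigma(p,t]$. We claim that it also gives the last $H$. If a piece $\diamond$ occurs after $p$, it is followed by at least $H$ pieces, all single. Otherwise, only the length of the run of flags can be hidden. That length is one unless all letters from $p+1$ through the run equal some $a$, which the view shows. In that event $\sigma(p,t]=a^mv$ with $m\ge H$ and $v$ visible. The claim follows.

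We therefore know the first $2K$ and the last $L$ letters of $\sigma(p,t-K]$. Propositions 3 and 4 determine its transformation. We also know the following $K$ letters, which gives item 2. ∎

**Filling the records.** We transform $(u^{h-1},0)$ into $(u^h,0)$. Let $(i,q)$ be the $h$-th pair. The records already specify the states of $D_1,\dots,D_{i-1}$.

Consider a marker $p'$, and let $p$ be the preceding marker, or $0$ if there is none. Over the interval $(p,p']$, component $D_i$ undergoes a transformation $\gamma$. It is determined by $q^1_p,\dots,q^{i-1}_p$ and $\eta(\sigma(p,p'])$. For each possible $\gamma$, fix an expression
$$\gamma=g^i_{c_1}\cdots g^i_{c_m},\qquad m\le\ell.$$
For $j\le m$, select one position in the $j$-th group $0001$ of the control strip at $p'$. Take the first position if $c_j=0$, and the last if $c_j=1$. Let $f$ be the indicator of all selected positions, over all markers.

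For $t$ in this strip, $p$ is exactly the position named in Lemma 4. Hence $f_t$ is a function of the view, and Lemma 3 produces $(u^{h-1},f)$.

Next, run a copy of $D_i$ from $q^i_0$. Its internal letter is the identity when $x_t=0$, and $g^i_{u_t}$ when $x_t=1$. This pass is blind. It preserves $u$ and writes in $x$ whether its updated state is $q$. By induction on the markers, its state at the end of the strip of $p'$ is $q^i_{p'}$.

Filter $x$ by the pattern $1001$ on $u$. This pattern starts exactly at the ends of the strips, so one bit per record remains. Shift that bit to the position of $b_h$, apply $u\leftarrow u\vee x$, and clear $x$. We have obtained $(u^h,0)$.

**Output.** Starting from Lemma 1, we reach $(u^N,0)$. Now Lemma 4 shows that the view at $t$ determines $\sigma_t$ and the joint state at time $t-1$. It therefore determines the output of $A$ at $t$. By Lemma 3 we can write this output in $x$, and a last component returns $x_t$. All passes are blind, and all groups used divide the semigroup of $A$. ∎

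### A.3 Proof of Corollary 2 (Observing States)

Take the chain of Theorem 2, of length $d$. Give each flip-flop a buffer that is initially empty and can hold a letter and two bits. This makes $2(4k+1)$ states.

The first component processes the external letter. Every other component processes the buffer of its predecessor, if that buffer is non-empty. Each stores the processed letter and its own output in its buffer. On seeing an empty buffer, a component keeps its flip-flop state and empties its own buffer. A component is a cascade of a flip-flop and an automaton with constant transitions, so it is group-free.

The output of $A$ at time $t$ reaches the last buffer at time $t+d-1$. Hence, if two strings lead to the same joint state, $A$ has the same outputs on all their continuations. By minimality they lead to the same state of $A$. ∎

### A.4 Proofs of Theorem 3 and Proposition 1 (Limits)

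*Proof of Theorem 3.* In the minimal acceptor of the language, $a,b,c$ act as set, reset, and read. This three-element semigroup divides the semigroup of any cascade for the language. By Theorem 1(ii), it divides the semigroup of a component.

A component of a blind chain of width one uses at most two internal letters. If it is a flip-flop, its semigroup has at most two elements. Otherwise its semigroup is a group, and so are all its divisors. Both cases are impossible. ∎

*Proof of Proposition 1.* Choose distinct strings $w_S$ of equal length, one for each $S\subseteq\Sigma$. Consider the language $\{w_Sa: S\subseteq\Sigma,\ a\in S\}$. In a simple cascade of degree $m$ for it, the last component must use the external letter. It therefore sees at most $m-1$ states besides its own. After $w_S$, these at most $m$ bits determine $S$. Hence $2^m\ge2^k$. ∎

### A.5 Proof of Theorem 4 (Chains of Polynomial Length)

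Extend $C$ so that every flip-flop reads on $\#$. Append a flip-flop that stores the output of $C$ on each letter of $\Sigma$ and reads on $\#$. Let $d$ be the resulting number of components. The state of component $d$ after $w\#^j$ is $C(w)$ for all $j\ge0$.

Let $n$ be a memory size, fixed below, and put $K=2n+5$. Take the markers and the number $R$ of Proposition 3 over $\Sigma\cup\{\#\}$. Put $L=R+(d+2)K$.

**Processors.** Associate with each marker $p$ a *processor* holding a queue of bits $b_1,\dots,b_n$. After $g$ steps, its queue is stored on $u$ as the *frame*
$$1\,b_1\,1\,b_2\cdots1\,b_n\,1,$$
starting at position $p+L+2g$. Outside the frames, $u$ is zero. Frames are separated by at least four zeros, so $001$ ends exactly at their first positions. The initial track, with all $b_i=0$, is a disjunction of shifts of the marker track.

In one *step*, every processor appends a bit $b$ and drops $b_1$. The new bit can be any of the following, with the same choice for all processors:

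1. a conjunction of its own bits and their negations;
2. whether $\sigma_{p+o}=a$, for fixed $a$ and $|o|\le L$, taken as false if $p+o\le0$;
3. whether $p-o$ is a marker, for fixed $1\le o\le L$;
4. the bit $b_3$ of the nearest earlier processor with $b_2=1$, or a chosen default if there is none.

We first place $b$ in $x$ just after the frame, with zeros elsewhere. In cases 1–3 this is a single filter, anchored at the pattern $001$ that starts the frame. Case 3 tests for another frame starting $o$ positions earlier.

In case 4, a filter sets $x=1$ at the position of $b_3$ in the frames with $b_2=1$. A latch, initialised to the default, stores $u$ at those positions and writes its state in $x$. Filtering by $001$ samples this state just before each frame. A shift moves the sample to the required position.

Now apply $u\leftarrow u\vee x$. Two more filters anchored at $001$ let us append the closing one and erase the first two positions of the frame. Appending leaves at least two zeros between frames and creates no new occurrence of $001$. Step $g$ thus takes $O(L+g+n)$ passes.

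Rotating the queue in $n$ steps, while replacing one bit, performs an assignment to that bit. Case 1 includes copying and NOR. So all processors can execute any common straight-line program on $n$ bits with instructions 1–4. The number of passes is polynomial in $n$, $L$, and the length of the program.

**Reading a block.** Let $p^-$ be the marker before $p$, or $0$ if there is none. Using instructions 2 and 3, processor $p$ computes $\min(p-p^-,L+1)$. The first processor detects position $0$ because all letter tests fail there.

If $p-p^-\le L$, the processor can read all of $\sigma(p^-,p]$. Otherwise $p^->0$. The processor can then read the last $L$ letters directly. It can obtain any of the first $2K$ letters from its predecessor, by instructions 2 and 4. Comparing letters one at a time, it finds the number $j$ of Proposition 4.

In either case, two stored numbers of $O(\log L)$ bits select from the fixed list
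$$\sigma_{p^-+1},\dots,\sigma_{p^-+K},\quad \sigma_{p-L+1},\dots,\sigma_p$$
a subsequence $w_p$ with $\eta(w_p)=\eta(\sigma(p^-,p])$. A straight-line program processes $w_p$ by going through the list and ignoring the unselected entries.

**Simulation.** Proceed for $i=1,\dots,d$. Suppose every processor $p$ knows $q^1_{p^-},\dots,q^{i-1}_{p^-}$. It simulates the first $i$ components on $w_p$ and finds whether the block acts on component $i$ as set, reset, or read. It puts $b_2=1$ in the first two cases, with the resulting state in $b_3$. Instruction 4, with default $q^i_0$, then returns $q^i_{p^-}$. After the last round, the processor also knows $q^d_p$.

The program has length polynomial in $z$ and $L$, and uses $O(z+\log L)$ bits. Since $L$ is polynomial in $n$ and $z$, some $n=O(z)$ provides enough memory. The number $g$ of steps and the number of passes are then $z^{O(1)}$.

**Output.** A final filter and latch store the bit $q^d_p$ from each frame. The latch outputs its updated state.

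Consider the input $w\#\#\cdots$. No position from $|w|+3K$ onwards is removed in the proof of Proposition 3, because all the letters compared there are $\#$. So there is a last marker $p$, and $p\le|w|+3K$. By Property 2 of that proposition, arbitrarily long prefixes of $\sigma_{p+1}\sigma_{p+2}\cdots$ have a period less than $K$. These letters must therefore all be $\#$, so $p\ge|w|$ and $q^d_p=C(w)$.

The frame of $p$ ends before position $|w|+4K+L+2g$. The theorem holds with $T=4K+L+2g$. ∎
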